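# HIDDEN SMOOTHNESS AWAY FROM CRITICAL POINTS: OPTIMAL CONTROL OF ELLIPTIC EQUATIONS WITH AN ARBITRARY MAXIMAL MONOTONE NONLINEARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inclusion $-\Delta y+\beta(y)\ni u$ with homogeneous Dirichlet conditions on a bounded open set in $\mathbb R^d$, where $\beta$ is any maximal monotone graph with $0\in\beta(0)$. We show that the irregularity of $\beta$ can affect the differentiability of the control-to-state map only through the critical points of the state. If these form a set of capacity zero, or satisfy a weaker condition of strict complementarity type, then the map is strictly Fréchet differentiable from $L^2$ to $H_0^1$. Its derivative is given by an explicit integral over the level sets of the state. For $d\ge2$, the weaker condition holds on a residual set of controls. For multiobjective control problems with smooth objectives and convex control constraints, we derive a necessary optimality system without assumptions on the optimal state. Under the above condition, this system is equivalent to weak Pareto stationarity, and regularization is exact for strongly convergent controls. For polygonal graphs and $C^{1,1}$-states, the condition is also necessary for the derivative formula.

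**Mathematics Subject Classification.** 35J61, 49J40, 49J52, 49K20, 90C29.

*Keywords and phrases:* Non-smooth optimal control, maximal monotone graph, variational inequality of the second kind, strict differentiability, capacity, Pareto stationarity.

## 1. INTRODUCTION

We consider multiobjective optimal control problems of the type

$$
\begin{aligned}
\text{Minimize}\quad&\big(J_1(y,u),\dots,J_N(y,u)\big)\\
\text{w.r.t.}\quad&u\in U_{ad}\subset L^2(\Omega),\quad y\in H_0^1(\Omega),\\
\text{s.t.}\quad&-\Delta y+\beta(y)\ni u\ \text{ a.e. in }\Omega,
\end{aligned}\tag{P}
$$

where $\beta$ is a maximal monotone graph with $0\in\beta(0)$. The precise setting is given in Section 2. It covers non-smooth semilinear equations, obstacle problems with constant obstacles, and variational inequalities of friction type. It also covers nonlinearities such as the Cantor function or an increasing function with a dense set of jumps.

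For $\beta=\max(0,\cdot)$, Christof and Müller [8] discovered that (P) can behave like a smooth problem. If the controls are unconstrained and enter the objectives through Tikhonov terms, then Pareto stationarity is equivalent to a multiplier system of classical form, and limits of weakly stationary points of regularized problems are weakly stationary. They traced this to the fact that a weak derivative of $w$ can compensate for the kinks of a Lipschitz function of $w$, see [8], Theorem 6.1. In [8], Remark 4.6iv), they point out that the situation is unclear for other nonlinearities, other objectives, and control constraints.

Differentiability of the control-to-state map $S:u\mapsto y$ has mostly been studied one class of graphs at a time. The obstacle problem was treated by Mignot [14], and the function $\max(0,\cdot)$ in [6]. For the sign graph and related graphs, directional differentiability was proved in [7, 11] under structural assumptions on the state and its zero set. A surface integral with weight $1/|\nabla y|$ appears in the derivative in [7]. For $\beta(s)=\operatorname{sgn}(s)|s|^\alpha$, $0<\alpha<1$, Fréchet differentiability was established in [5]. For a general graph, the Lipschitz continuity of $S$ gives a dense set of Gâteaux points [14], but neither locates them nor identifies the derivative. Similarly, the regularization method of Barbu [2] applies to every graph, but identifies the limit of the linearized nonlinearity only in special cases.

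Our purpose is to show that hidden smoothness requires no regularity of $\beta$. Let $y=S(u)$ and $Z:=\{\nabla y=0\}$. The coarea formula suggests writing the linearized equation $-\Delta z+\beta'(y)z=h$, away from $Z$, as

$$
\int_\Omega\nabla z\cdot\nabla v\,dx+\int\left(\int_{\{y=s\}\setminus Z}\frac{zv}{|\nabla y|}\,d\mathcal H^{d-1}\right)d\beta(s)=\int_\Omega hv\,dx. \tag{1.1}
$$

Here $\beta$ appears only through its Stieltjes measure. We prove the following.

- i) For every graph and every control, all limits of derivatives of regularized solution maps satisfy (1.1) for the test functions of finite energy that vanish on $Z$ (Theorem 4.2).
- ii) If $Z$ has capacity zero, then $S:L^2(\Omega)\to H_0^1(\Omega)$ is strictly Fréchet differentiable at $u$, and (1.1) characterizes its derivative. Strict differentiability holds more generally at the *regular* controls of Definition 3.1, whose states may have contact sets or dead zones (Theorem 4.3).
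- iii) For $d\ge2$, the regular controls form a residual subset of $L^2(\Omega)$ (Theorem 5.1).
- iv) Every local weak Pareto optimum satisfies a multiplier system based on (1.1). At regular controls, this system is equivalent to weak Pareto stationarity, and regularization is exact for strong limits (Theorem 6.1).

For example, if $d\ge2$ and the state has at most countably many critical points, then $S$ is strictly differentiable at $u$, whatever $\beta$ is. Neither ii) nor iii) follows from Lipschitz continuity. Indeed, the solution map of the scalar inclusion $y+\beta(y)\ni u$ can be any nondecreasing $1$-Lipschitz function vanishing at zero, and such a function may be nowhere strictly differentiable.

The proof rests on the identity

$$
\beta_k'(y_k)\nabla y_k=\nabla\big(\beta_k(y_k)\big) \tag{1.2}
$$

for smooth approximations $\beta_k$ of $\beta$. The potentials $\beta_k'(y_k)$ may oscillate and concentrate, but the right-hand side of (1.2) converges strongly in $H^{-1}$. This determines the limit of the potentials wherever $\nabla y\neq0$. The description of limits of nonnegative potentials by capacitary measures is due to Dal Maso and Mosco [10], and was applied to the obstacle problem by Rauls and Wachsmuth [16]. The idea of recovering such a measure from a particular solution is used by Dal Maso and Garroni [9]. Here the particular solutions are the partial derivatives of the state.

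Two limitations should be kept in mind. Optimal controls need not be regular. Moreover, we do not determine $S'(u;\cdot)$ at non-regular controls, so the results of [5, 7, 14] are not contained in ours. For a general graph, the directional derivative need not exist at such controls, see Example 7.2.

Section 2 collects preliminaries, and Section 3 gives meaning to (1.1) for $H^2_{loc}$-states. Section 4 contains the main results. Sections 5 and 6 treat generic controls and optimality conditions. Section 7 addresses sharpness.

### 1.1. Remarks on the notation

We equip $H_0^1(\Omega)$ with the norm $\|\nabla\cdot\|_{L^2}$ and write $\langle\cdot,\cdot\rangle$ for its dual pairing. The Lebesgue measure of $E$ is $|E|$, and $\mathcal H^s$ is the Hausdorff measure. We put $t_+:=\max(0,t)$ and $\infty\cdot0:=0$. The letter $C$ denotes a generic constant, and $\mathcal T$ is the set of bounded functions in $H_0^1(\Omega)$ with compact support in $\Omega$.

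A map $F$ is *strictly differentiable* at $u$ if there is a bounded linear operator $F'(u)$ such that

$$
\|F(u_1)-F(u_2)-F'(u)(u_1-u_2)\|=o(\|u_1-u_2\|)\qquad\text{as }u_1,u_2\to u.
$$

This implies Fréchet differentiability at $u$.

## 2. PROBLEM SETTING AND PRELIMINARIES

**Assumption 2.1** (Standing assumptions).

- i) $\Omega\subset\mathbb R^d$, $d\ge1$, is nonempty, open, and bounded.
- ii) $\beta\subset\mathbb R\times\mathbb R$ is a maximal monotone graph with $0\in\beta(0)$.
- iii) $U_{ad}\subset L^2(\Omega)$ is nonempty, closed, and convex.
- iv) $J_1,\dots,J_N:H_0^1(\Omega)\times L^2(\Omega)\to\mathbb R$ are continuously Fréchet differentiable.

The resolvent $R:=(\mathrm{id}+\beta)^{-1}$ is nondecreasing and $1$-Lipschitz, and $\eta\in\beta(s)$ is equivalent to $s=R(s+\eta)$. We associate three open sets with $\beta$:

- $I$ is the interior of the domain of $\beta$. It carries the Stieltjes measure $d\beta$.
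- $\mathcal L$ is the set of points near which $\beta$ is a real-valued Lipschitz function.
- $\mathcal R$ is the largest open set on which $R$ is of class $C^1$. On this set, $m:=1/R'-1\in[0,\infty]$ is the slope of the graph.

**Definition 2.2** (Regularization). A regularization of $\beta$ is a sequence of nondecreasing, globally Lipschitz functions $\beta_k\in C^1(\mathbb R)$ with $\beta_k(0)=0$ and resolvents $R_k$ such that

- i) $R_k\to R$ locally uniformly in $\mathbb R$,
- ii) $R_k'\to R'$ locally uniformly in $\mathcal R$,
- iii) $\sup_k\beta_k'$ is bounded on compact subsets of $\mathcal L$.

Regularizations always exist. With standard mollifiers $\varrho_\varepsilon$ and $\varepsilon=1/(k+1)$, take

$$
R_k:=(1-\varepsilon)\big(R*\varrho_\varepsilon-(R*\varrho_\varepsilon)(0)\big)+\varepsilon\,\mathrm{id},\qquad\beta_k:=R_k^{-1}-\mathrm{id}.
$$

Then $\varepsilon\le R_k'\le1$, and i) and ii) are clear. A Lipschitz constant $\ell$ for $\beta$ on an interval means that $R'\ge1/(1+\ell)$ a.e. in its preimage under $R$. This bound is inherited by $R_k'$ on compact subsets of the interior of the preimage for large $k$, which gives iii).

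We fix an arbitrary regularization and denote its solution maps by $S_k$. Every subsequence is again a regularization. By standard results, $S_k$ is Gâteaux differentiable with derivative

$$
G_k(u):=\big(-\Delta+\beta_k'(S_k(u))\big)^{-1}\in L(H^{-1}(\Omega),H_0^1(\Omega)).
$$

This operator is symmetric and has norm at most one, and $u\mapsto G_k(u)h$ is continuous for each $h$.

The next result uses classical estimates, *cf.* [4]. We include the proof because the strong convergence in it is essential.

**Proposition 2.3** (Properties of the state equation). *For every $u\in L^2(\Omega)$, there is a unique pair $(y,\xi)\in H_0^1(\Omega)\times L^2(\Omega)$ with*

$$
-\Delta y+\xi=u,\qquad\xi\in\beta(y)\ \text{ a.e. in }\Omega. \tag{2.1}
$$

*The state $S(u):=y$ belongs to $H^2_{loc}(\Omega)$, and the following holds.*

- *i) The maps $S$ and $S_k$ are $1$-Lipschitz w.r.t. the norms of $H^{-1}(\Omega)$ and $H_0^1(\Omega)$. Further, $\|\xi\|_{L^\infty}\le\|u\|_{L^\infty}$.*
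- *ii) If $u_k\to u$ in $L^2(\Omega)$, then $y_k:=S_k(u_k)$ and $\xi_k:=\beta_k(y_k)$ satisfy*
$$
\xi_k\to\xi\ \text{ in }L^2(\Omega),\qquad y_k\to y\ \text{ in }H_0^1(\Omega)\cap H^2_{loc}(\Omega).
$$
- *iii) The same convergences hold for the solutions of (2.1) with right-hand sides $u_k$.*

*Proof.* Uniqueness and the Lipschitz estimates follow from monotonicity. In the situation of ii), we test the equation for $y_k$ with $\operatorname{sgn}(\xi_k)(|\xi_k|-M)_+$, which is a nondecreasing Lipschitz function of $y_k$. This gives

$$
\|(|\xi_k|-M)_+\|_{L^2}\le\|(|u_k|-M)_+\|_{L^2}\qquad\forall M\ge0. \tag{2.2}
$$

Hence $\{\xi_k^2\}$ is uniformly integrable. Write $\tau_ev:=v(\cdot+e)-v$. For $0\le\varphi\in C_c^\infty(\Omega)$ and small $e\in\mathbb R^d$, Kato's inequality and the monotonicity of $\beta_k$ yield

$$
\int_\Omega|\tau_e\xi_k|\varphi\,dx\le\int_\Omega|\tau_eu_k|\varphi+|\tau_ey_k||\Delta\varphi|\,dx.
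$$

The right-hand side tends to zero as $e\to0$, uniformly in $k$. By the theorems of Kolmogorov–Riesz and Vitali, $\{\xi_k\}$ is relatively compact in $L^2(\Omega)$. If $\xi$ is an accumulation point and $y:=(-\Delta)^{-1}(u-\xi)$, then $y_k=R_k(y_k+\xi_k)$ implies $y=R(y+\xi)$. Thus $(y,\xi)$ solves (2.1). Uniqueness and interior $H^2$-estimates now give ii), and (2.2) gives the $L^\infty$-bound. Part iii) follows from ii) by a diagonal argument. $\square$

We use the capacity

$$
\operatorname{cap}(E):=\inf\big\{\|\omega\|^2_{H^1(\mathbb R^d)}\ \big|\ \omega\ge1\text{ a.e. in a neighborhood of }E\big\}.
$$

Sets of capacity zero are called *polar*, and "q.e." means outside a polar set. Functions in $H^1_{loc}(\Omega)$, including the components of $\nabla y$, are identified with their quasi-continuous Borel representatives. We recall some standard facts, see [1, 17]:

- Quasi-every point is a Lebesgue point of such a function.
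- Convergence in $H^1_{loc}$ implies convergence q.e. along a subsequence.
- Polar sets are $\mathcal H^{d-1}$-null, and quasi-continuous representatives agree with traces on $C^1$-hypersurfaces.
- For $d\ge2$, sets of finite $\mathcal H^{d-2}$-measure are polar. For $d=1$, only the empty set is polar.

If $O_j$ are open sets with $\operatorname{cap}(O_j)<4^{-j}$, then summing and truncating admissible functions produces $\omega_j\in H^1(\mathbb R^d)$ with

$$
0\le\omega_j\le1,\qquad\omega_j=1\text{ in }O_j,\qquad\omega_j\downarrow0\text{ q.e.},\qquad\omega_j\to0\text{ in }H^1(\mathbb R^d). \tag{2.3}
$$

In this case, $\omega_jv\to0$ in $H_0^1(\Omega)$ for all $v\in\mathcal T$. We also need a special case of the approximation theorem of Michael and Ziemer [13], see also [3].

**Lemma 2.4** (Lusin property in capacity). *For $y\in H^2_{loc}(\Omega)$ and $\varepsilon>0$, there are an open set $O\subset\Omega$ with $\operatorname{cap}(O)<\varepsilon$ and a function $g\in C^1(\Omega)$ such that $g=y$ and $\nabla g=\nabla y$ in $\Omega\setminus O$.*

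## 3. THE LINEARIZED STATE EQUATION

Fix $u\in L^2(\Omega)$ and let $(y,\xi)$ solve (2.1). We define

$$
Z:=\{\nabla y=0\},\qquad Z_c:=Z\cap\{y+\xi\notin\mathcal R\},\qquad Z_s:=Z\cap\{y\notin\mathcal L\}.
$$

The subscripts stand for "corner" and "steep". The sets $Z$ and $Z_s$ are defined up to polar sets, and $Z_c$ up to null sets. For Borel sets $B\subset\Omega$, put

$$
\mu(B):=\int_I\int_{(B\setminus Z)\cap\{y=s\}}\frac{d\mathcal H^{d-1}}{|\nabla y|}\,d\beta(s)+\int_{B\cap(Z\setminus Z_c)}m(y+\xi)\,dx. \tag{3.1}
$$

By Lemma 2.4, $\Omega\setminus Z$ splits, up to a polar set, into countably many Borel pieces on which $y$ agrees to first order with a $C^1$-function with nonzero gradient. Using local coordinates, we see that the inner integral in (3.1) is measurable in $s$. Thus $\mu$ is a Borel measure that vanishes on polar sets. It need not be locally finite.

**Definition 3.1** (Linearization and regular controls). We set

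$$
V:=H_0^1(\Omega)\cap L^2(\mu),\qquad a(z,v):=\int_\Omega\nabla z\cdot\nabla v\,dx+\int_\Omega zv\,d\mu,
$$

$$
V_0:=\{v\in V\mid v=0\text{ a.e. in }Z_c\text{ and }v=0\text{ q.e. in }Z_s\}.
$$

For $h\in H^{-1}(\Omega)$, we denote by $Gh\in V$ the solution of $a(Gh,v)=\langle h,v\rangle$ for all $v\in V$. The control $u$ is called *regular* if $V_0=V$.

Since $\mu$ vanishes on polar sets, $(V,a)$ is a Hilbert space and $V_0$ is a closed subspace. In particular, $G$ is well-defined.

**Remark 3.2.**

- i) If $Z$ is polar, then $u$ is regular and $G$ is the solution operator of (1.1).
- ii) If $\beta\in C^1(\mathbb R)$, then every control is regular, and $\mu=\beta'(y)\,dx$ by the coarea formula.
- iii) If $\beta=\max(0,\cdot)$, then $\mu=\mathbb 1_{\{y>0\}}dx$. Regularity means $|\{y=0\}|=0$, which is the criterion of [6].
- iv) If $\beta=\partial|\cdot|$, then $V$ consists of all $v\in H_0^1(\Omega)$ that vanish a.e. in $\{|\xi|<1\}$ and satisfy $\int_{\{y=0\}\setminus Z}v^2|\nabla y|^{-1}d\mathcal H^{d-1}<\infty$. Regularity means that these conditions force $v=0$ q.e. in $\{y=0,\nabla y=0\}$. It is thus a form of strict complementarity.

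Fix a smooth, radially nondecreasing function $\theta:\mathbb R^d\to[0,1]$ that vanishes for $|\zeta|\le1$ and equals one for $|\zeta|\ge2$. For $\delta>0$, set

$$
\theta_\delta(\zeta):=\theta(\zeta/\delta),\qquad\Theta_\delta(\zeta):=\theta_\delta(\zeta)\,\zeta/|\zeta|^2.
$$

Both functions are smooth and bounded, with bounded first derivatives. The next lemma is the counterpart of (1.2) for the graph $\beta$.

**Lemma 3.3** (Chain rule away from the critical set). *For $\phi\in\mathcal T$ and $\delta>0$, the function $\phi\,\theta_\delta(\nabla y)$ is $\mu$-integrable, and*

$$
\int_\Omega\phi\,\theta_\delta(\nabla y)\,d\mu=-\int_\Omega\xi\operatorname{div}\big(\phi\,\Theta_\delta(\nabla y)\big)\,dx. \tag{3.2}
$$

*Proof.* We may assume $\phi\ge0$. We may also assume $I\ne\emptyset$, since otherwise $y=0$. Put $X:=\phi\,\Theta_\delta(\nabla y)\in\mathcal T^d$. We first show that, for *every* $s\in\mathbb R$,

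$$
-\int_{\{y>s\}}\operatorname{div}X\,dx=\int_{\{y=s\}\setminus Z}\frac{\phi\,\theta_\delta(\nabla y)}{|\nabla y|}\,d\mathcal H^{d-1}. \tag{3.3}
$$

Choose $O_j$ and $g_j$ by Lemma 2.4 with $\varepsilon=4^{-j}$, and $\omega_j$ as in (2.3). The field $X_j:=(1-\omega_j)X$ vanishes in the open sets $O_j$ and $\{|\nabla g_j|<\delta\}$. Its support is therefore a compact subset of $\{\nabla g_j\ne0\}$, where $\{g_j>s\}$ has a $C^1$-boundary. We apply the divergence theorem to $X_j$ on $\{g_j>s\}$. As $X_j$ vanishes in $O_j$, we may then replace $g_j$ by $y$ and obtain

$$
-\int_{\{y>s\}}\operatorname{div}X_j\,dx=\int_{\{y=s\}\setminus Z}(1-\omega_j)\frac{\phi\,\theta_\delta(\nabla y)}{|\nabla y|}\,d\mathcal H^{d-1}.
$$

Now (3.3) follows from $X_j\to X$ in $H^1$ and monotone convergence.

Choose $s_*\in I$ with $\beta(s_*)=\{\eta_*\}$. By Stampacchia's lemma, $\operatorname{div}X=0$ a.e. in $Z$, and $y$ avoids any given countable set a.e. in $\Omega\setminus Z$. In particular, it avoids the jump levels of $\beta$ and the endpoints of $I$ there. Hence

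$$
\xi=\eta_*+\int_I\big(\mathbb 1_{\{y>s\}}-\mathbb 1_{\{s_*>s\}}\big)\,d\beta(s)\qquad\text{a.e. in }\Omega\setminus Z.
$$

The absolute value of the integrand has integral $|\xi-\eta_*|\in L^2(\Omega)$. We may thus multiply by $-\operatorname{div}X$ and apply Fubini's theorem. Since $\int_\Omega\operatorname{div}X\,dx=0$, (3.3) gives (3.2). $\square$

**Lemma 3.4** (Approximation of test functions). *Let $\Lambda\subset\mathbb R$ be open, possibly empty, and let $v\in H_0^1(\Omega)$ vanish q.e. in $Z\cap\{y\notin\Lambda\}$. Then $v$ is an $H_0^1$-limit of functions $w\in\mathcal T$ with $|w|\le|v|$, each of which satisfies*

$$
w=w\,\big[\theta_\delta(\nabla y)+(1-\theta_\delta(\nabla y))\chi(y)\big]\quad\text{q.e.} \tag{3.4}
$$

*for some $\delta>0$ and some smooth $\chi:\mathbb R\to[0,1]$ with compact support in $\Lambda$.*

*Proof.* If $\varphi_j\in C_c^\infty(\Omega)$ converges to $v$, then so does $\max(-|\varphi_j|,\min(v,|\varphi_j|))$. We may therefore assume $v\in\mathcal T$. Choose open sets $O_j$ with $\operatorname{cap}(O_j)<4^{-j}$ such that the restrictions of $v$, $y$, and $\nabla y$ to $\Omega\setminus O_j$ are continuous, and such that $v=0$ everywhere in $(Z\cap\{y\notin\Lambda\})\setminus O_j$.

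For $\varepsilon>0$, the set $\{|v|\ge\varepsilon\}\setminus O_j$ is compact, and each of its points satisfies $\nabla y\ne0$ or $y\in\Lambda$. Hence there are $\delta$ and $\chi$ such that each of its points satisfies $|\nabla y|\ge2\delta$ or $\chi(y)=1$. With $\omega_j$ as in (2.3), the function

$$
w:=(1-\omega_j)\operatorname{sgn}(v)(|v|-\varepsilon)_+
$$

thus satisfies (3.4). It remains to let $j\to\infty$ and then $\varepsilon\to0$. $\square$

## 4. HIDDEN SMOOTHNESS OF THE CONTROL-TO-STATE MAP

We keep the notation of Section 3. Let $u_k\to u$ in $L^2(\Omega)$ be an arbitrary sequence, and set

$$
y_k:=S_k(u_k),\qquad\xi_k:=\beta_k(y_k),\qquad b_k:=\beta_k'(y_k).
$$

**Lemma 4.1** (Convergence of the potentials). *Let $\phi_k\in\mathcal T$ be uniformly bounded functions with supports in a fixed compact subset of $\Omega$, and suppose that $\phi_k\rightharpoonup\phi$ in $H_0^1(\Omega)$.*

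- *i) For every $\delta>0$,*
$$
\int_\Omega b_k\phi_k\theta_\delta(\nabla y_k)\,dx\to\int_\Omega\phi\,\theta_\delta(\nabla y)\,d\mu.
$$
- *ii) If $\phi=0$ a.e. in $Z_c$ and $\chi:\mathbb R\to[0,1]$ is smooth with compact support in $\mathcal L$, then*
$$
\int_\Omega b_k\phi_k\chi(y_k)\,dx\to\int_\Omega\phi\,\chi(y)\,d\mu.
$$
- *iii) If $z_k\rightharpoonup z$ in $H_0^1(\Omega)$, then $\int_\Omega z^2d\mu\le\liminf_k\int_\Omega b_kz_k^2\,dx$.*

*Proof.* By (1.2), we have $b_k\theta_\delta(\nabla y_k)=\nabla\xi_k\cdot\Theta_\delta(\nabla y_k)$. Therefore

$$
\int_\Omega b_k\phi_k\theta_\delta(\nabla y_k)\,dx=-\int_\Omega\xi_k\operatorname{div}\big(\phi_k\Theta_\delta(\nabla y_k)\big)\,dx.
$$

By Proposition 2.3, the vector fields on the right converge weakly in $H^1$ to $\phi\,\Theta_\delta(\nabla y)$, and $\xi_k\to\xi$ strongly in $L^2(\Omega)$. Lemma 3.3 now gives i).

For ii) and iii), it suffices to consider subsequences along which $y_k$, $\nabla y_k$, $\xi_k$, $\phi_k$, and $z_k$ converge a.e. Definition 2.2ii) then yields

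$$
b_k=\frac1{R_k'(y_k+\xi_k)}-1\to m(y+\xi)\qquad\text{a.e. in }Z\setminus Z_c. \tag{4.1}
$$

In ii), we have $b_k\chi(y_k)\le C\chi(y_k)$ by Definition 2.2iii). We split the integrand by means of $1=\theta_\delta(\nabla y_k)+(1-\theta_\delta(\nabla y_k))$.

By i), the first part converges to $\int\phi\chi(y)\theta_\delta(\nabla y)\,d\mu$. The same argument with $|\phi_k|$ bounds $\int|\phi|\chi(y)\theta_\delta(\nabla y)\,d\mu$ independently of $\delta$. So the limit of the first part tends to $\int_{\Omega\setminus Z}\phi\chi(y)\,d\mu$ as $\delta\to0$.

The integral of the second part over $Z$ converges to $\int_Z\phi\chi(y)\,d\mu$ by (4.1), dominated convergence, and the assumption on $\phi$. Its integral over $\Omega\setminus Z$ is asymptotically bounded in modulus by $C|\{0<|\nabla y|\le2\delta\}|$, which tends to zero with $\delta$. This proves ii).

For iii), take $M>0$ and $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$. Then

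$$
b_kz_k^2\ge b_k\varphi\min(z_k^2,M)\theta_\delta(\nabla y_k)+b_kz_k^2(1-\theta_\delta(\nabla y_k))\mathbb 1_{Z\setminus Z_c}.
$$

We apply i) to the first term, and (4.1) and Fatou's lemma to the second. This gives

$$
\liminf_k\int_\Omega b_kz_k^2\,dx\ge\int_\Omega\varphi\min(z^2,M)\theta_\delta(\nabla y)\,d\mu+\int_Zz^2d\mu.
$$

Letting $\varphi\uparrow1$, $M\to\infty$, and $\delta\to0$ completes the proof. $\square$

The operators $G_k(u_k)$ are bounded in $L(H^{-1}(\Omega),H_0^1(\Omega))$. Every subsequence therefore has a further subsequence that converges in the weak operator topology. The first main result describes these limits, without any assumption on $u$.

**Theorem 4.2** (Localization of the non-smoothness). *Let $G_*$ be a weak operator limit of a subsequence of $G_k(u_k)$. For every $h\in H^{-1}(\Omega)$, the function $z:=G_*h$ satisfies*

$$
z\in V,\qquad a(z,z)\le\langle h,z\rangle,\qquad a(z,v)=\langle h,v\rangle\quad\forall v\in V_0. \tag{4.2}
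$$

*If $Gh\in V_0$, then the whole sequence $G_k(u_k)h$ converges strongly to $Gh$ in $H_0^1(\Omega)$.*

*Proof.* We work along the subsequence and put $z_k:=G_k(u_k)h$. From

$$
\|\nabla z_k\|_{L^2}^2+\int_\Omega b_kz_k^2\,dx=\langle h,z_k\rangle \tag{4.3}
$$

and Lemma 4.1iii), we obtain the first two assertions in (4.2). In particular, $G_*$ is bounded from $H^{-1}(\Omega)$ to $V$. By density, it suffices to prove the third assertion for $h\in L^\infty(\Omega)$. The maximum principle then gives $|z_k|\le(-\Delta)^{-1}|h|\le C$.

Let $v\in V_0$ and apply Lemma 3.4 with $\Lambda=\mathcal L$. The approximations $w$ belong to $V_0$ because $|w|\le|v|$. A subsequence converges q.e., and hence in $V$ by dominated convergence. It thus suffices to treat $w\in\mathcal T\cap V_0$ satisfying (3.4). Define

$$
w_k:=w\,\big[\theta_\delta(\nabla y_k)+(1-\theta_\delta(\nabla y_k))\chi(y_k)\big].
$$

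Since $y_k\to y$ in $H^2_{loc}(\Omega)$, we have $w_k\to w$ strongly in $H_0^1(\Omega)$. We apply Lemma 4.1i) with $\phi_k=z_kw$, and Lemma 4.1ii) with $\phi_k=z_kw(1-\theta_\delta(\nabla y_k))$. Together with (3.4), this yields

$$
\int_\Omega b_kz_kw_k\,dx\to\int_\Omega zw\,d\mu.
$$

Passing to the limit in $\int_\Omega\nabla z_k\cdot\nabla w_k+b_kz_kw_k\,dx=\langle h,w_k\rangle$ proves (4.2).

Now let $h\in H^{-1}(\Omega)$ satisfy $Gh\in V_0$. Then $\langle h,z\rangle=a(Gh,z)=\langle h,Gh\rangle$ by the definition of $G$ and (4.2). Consequently,

$$
a(z-Gh,z-Gh)=a(z,z)-\langle h,z\rangle\le0.
$$

Thus $z=Gh$ for every limit $G_*$, and the whole sequence converges weakly to $Gh$. Finally, (4.3) and Lemma 4.1iii) give

$$
\limsup_k\|\nabla z_k\|_{L^2}^2\le\langle h,z\rangle-\int_\Omega z^2d\mu=\|\nabla z\|_{L^2}^2,
$$

so the convergence is strong. $\square$

Because the sequence $u_k$ was arbitrary, we can transfer this information to $S$ itself.

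**Theorem 4.3** (Strict differentiability for arbitrary graphs). *Let $u\in L^2(\Omega)$.*

- *i) If $u$ is regular, in particular if $\{\nabla S(u)=0\}$ is polar, then $S:L^2(\Omega)\to H_0^1(\Omega)$ is strictly differentiable at $u$ with $S'(u)=G$. Moreover, $S_k'(u_k)\to S'(u)$ in the norm of $L(L^2(\Omega),H_0^1(\Omega))$ whenever $u_k\to u$ in $L^2(\Omega)$.*
- *ii) If $h\in H^{-1}(\Omega)$ satisfies $Gh\in V_0$, then $\langle h,S(\cdot)\rangle:L^2(\Omega)\to\mathbb R$ is strictly differentiable at $u$ with gradient $Gh$. Here $u$ need not be regular.*

*Proof.* In case i), Theorem 4.2 gives $G_k(u_k)h\to Gh$ for all $h\in H^{-1}(\Omega)$. These operators are uniformly bounded, and the unit ball of $L^2(\Omega)$ is relatively compact in $H^{-1}(\Omega)$. The convergence is therefore uniform on that ball.

The same holds for every subsequence of the regularization and every sequence of controls converging to $u$. Arguing by contradiction, we find for each $\varepsilon>0$ numbers $r>0$ and $k_0$ such that

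$$
\|G_k(\tilde u)-G\|_{L(L^2,H_0^1)}\le\varepsilon\qquad\text{for }k\ge k_0,\ \|\tilde u-u\|_{L^2}<r.
$$

For $u_1,u_2$ in this ball, integration along the connecting segment gives

$$
\|S_k(u_1)-S_k(u_2)-G(u_1-u_2)\|_{H_0^1}\le\varepsilon\|u_1-u_2\|_{L^2}.
$$

Letting $k\to\infty$ proves i).

In case ii), the same argument gives $\|G_k(\tilde u)h-Gh\|_{L^2}\le\varepsilon$ for large $k$ and $\tilde u$ near $u$. By symmetry, $G_k(\tilde u)h$ is the gradient of $\langle h,S_k(\cdot)\rangle$ at $\tilde u$. We conclude as before. $\square$

**Remark 4.4.**

- i) If $Z$ is polar, then (4.1) and Lemma 4.1ii) are not needed, since Lemma 3.4 applies with $\Lambda=\emptyset$. Conditions ii) and iii) in Definition 2.2 can then be dropped. The derivatives $S_k'(u_k)$ thus converge even if $\beta_k$ is a smoothed staircase whose derivative bears no pointwise relation to that of $\beta$.
- ii) The effect found in [8] fits into Theorem 4.3ii). Suppose that the objectives there are continuously differentiable on $H_0^1(\Omega)$. The adjoint state in [8], Theorem 4.5 then has the form $Gh$. It is a multiple of the control, so it vanishes a.e. in $\{y=0\}$ and belongs to $V_0$. The weighted reduced objective is therefore strictly differentiable at such a control. Its Gâteaux differentiability was observed in the single-objective case in [15], Corollary 4.1.

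## 5. GENERIC CONTROLS ARE REGULAR

Let $A:=\{\xi\in\operatorname{int}\beta(y)\}$ be the strongly active set of a control $u$. Define the closed subspaces

$$
W_0(u):=\{v\in H_0^1(\Omega)\mid v=0\text{ q.e. in }Z\},\qquad W_1(u):=\{v\in H_0^1(\Omega)\mid v=0\text{ a.e. in }A\}.
$$

The state takes only countably many values in $A$. Hence $A\subset Z\setminus Z_c$ up to a null set, and $m(y+\xi)=\infty$ in $A$. It follows that $W_0(u)\subset W_1(u)$ and $V\subset W_1(u)$. Since $V\cap W_0(u)\subset V_0$, the condition

$$
W_0(u)=W_1(u) \tag{5.1}
$$

implies regularity. For a single-valued $\beta$, it says that $Z$ is polar.

**Theorem 5.1** (Generic strict differentiability). *If $d\ge2$, then the controls satisfying (5.1) form a dense $G_\delta$-subset of $L^2(\Omega)$. At each of them, $S$ is strictly differentiable with derivative $G$.*

*Proof.* *Step 1: The set is a $G_\delta$.* Let $\{v_i\}$ be dense in $H_0^1(\Omega)$ and put $d_i^l(u):=\operatorname{dist}(v_i,W_l(u))$, $l=0,1$. Then $d_i^0-d_i^1\ge0$, and (5.1) means that all these differences vanish. It suffices to show that they are upper semicontinuous. Let $u_k\to u$, and let $(y_k,\xi_k)$ now denote the corresponding solutions of (2.1).

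The set $A$ is the preimage under $y+\xi$ of the open set where $R$ is locally constant. By Proposition 2.3iii), along a subsequence, almost every point of $A$ eventually belongs to the strongly active set of $u_k$. Weak limits of elements of $W_1(u_k)$ thus lie in $W_1(u)$. Hence $d_i^1$ is lower semicontinuous.

By Lemma 3.4 with $\Lambda=\emptyset$, the functions $w\in\mathcal T$ with $w=w\theta_\delta(\nabla y)$ for some $\delta$ are dense in $W_0(u)$. Each of them is the $H_0^1$-limit of $w\theta_\delta(\nabla y_k)\in W_0(u_k)$. Hence $d_i^0$ is upper semicontinuous.

*Step 2: A thick subset of the active set.* For density, we may assume $I\neq\emptyset$, since otherwise $A=\Omega$ for all controls. It suffices to approximate a control $u\in L^\infty(\Omega)$. Then $\xi$ and $y$ are bounded, and $y\in C^1(\Omega)$. As the graph is closed, $y$ takes values in a nondegenerate compact interval $I_0$ contained in the domain of $\beta$. The minimal section $\beta^0$ is bounded on $I_0$.

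Let $A_0$ be the set where $\beta(y)$ is not a singleton, and let $\varepsilon\in(0,1)$. We construct a compact set $F\subset A_0$ with $|A_0\setminus F|<\varepsilon$ that has positive upper Lebesgue density at each of its points.

Start with $n_0:=0$ and a compact set $F_0\subset A_0$ with $|A_0\setminus F_0|<\varepsilon/2$. Let $F_j$ be the intersection of $F_{j-1}$ with the union of all closed dyadic cubes $Q$ of side $2^{-n_j}$ that satisfy $|F_{j-1}\cap Q|\ge|Q|/2$. By the density theorem, we can choose $n_j>n_{j-1}$ such that

$$
|F_{j-1}\setminus F_j|\le\varepsilon\,2^{-j-2}\,2^{-dn_{j-1}}.
$$

Put $F:=\bigcap_jF_j$. Then $|A_0\setminus F|<\varepsilon$. For every $j\ge1$, each point of $F$ lies in a cube $Q$ of side $2^{-n_j}$ with $|F\cap Q|\ge|Q|/4$. Considering Lebesgue points, we conclude that

$$
v\in H_0^1(\Omega),\quad v=0\text{ a.e. in }F\quad\Longrightarrow\quad v=0\text{ q.e. in }F. \tag{5.2}
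$$

*Step 3: Perturbation outside $F$.* Cover $U:=\Omega\setminus F$ by closed balls $B_i\subset U$, $i\ge1$. Choose $\psi_i\in C_c^\infty(U)$ with $0\le\psi_i\le1$ and $\psi_i=1$ near $B_i$. Let $\psi:=\sum_ic_i\psi_i$, where $c_i>0$ and $\sum_ic_i\|\psi_i\|_{C^2}\le1$. With $s_*$ the midpoint of $I_0$ and $t\in(0,1)$, set

$$
\hat y:=y+t\psi\,(s_*-y),\qquad\tilde y(x):=\hat y(x)+\sum_i\psi_i(x)\,e_i\cdot x,
$$

where $e_i\in\mathbb R^d$ and $|e_i|\le r_i$. In $U$, the function $\hat y$ takes values in the interior of $I_0$. We can thus choose $r_i>0$ so small that the $i$-th summand has $C^2$-norm at most $t2^{-i}$ and is bounded pointwise by $2^{-i}\operatorname{dist}(\hat y,\partial I_0)$. Then $\tilde y\in H_0^1(\Omega)\cap H^2_{loc}(\Omega)\cap C^1(\Omega)$ takes values in $I_0$ and equals $y$ in $F$.

We claim that the $e_i$ can be chosen such that $U\cap\{\nabla\tilde y=0\}$ is polar. The product of the balls $\{|e_i|\le r_i\}$ is a compact metrizable space. For fixed $i$, the parameters for which $B_i\cap\{\nabla\tilde y=0\}$ is polar form a $G_\delta$-set, because $\nabla\tilde y$ depends continuously on them in $C(B_i)$ and the capacity is outer regular. By Baire's theorem, it suffices to show that this set is dense.

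Fix all parameters except $e_i$. Near $B_i$, we have $\nabla\tilde y=w+e_i$ with a continuous $H^1$-field $w$ that does not depend on $e_i$. Let $\eta$ be a smooth cutoff with compact support in this neighborhood that equals one near $B_i$. Since $d\ge2$, there are $\varphi_j\in C_c^\infty(\mathbb R^d)$ that equal one near the origin and tend to zero in $H^1(\mathbb R^d)$. Fubini's theorem gives

$$
\int_{\mathbb R^d}\|\eta\,\varphi_j(w+e)\|_{H^1}^2\,de\le C\|\varphi_j\|_{H^1}^2\int_{\operatorname{supp}\eta}\big(1+|\nabla w|^2\big)\,dx\to0.
$$

The function $\eta\,\varphi_j(w+e)$ equals one near $B_i\cap\{w+e=0\}$. By Fatou's lemma, this set is polar for almost every $e$. The claim follows.

*Step 4: The perturbed control.* With these parameters, set $\tilde\xi:=\beta^0(\tilde y)$ in $U$. In $F$, choose a measurable $\tilde\xi\in\operatorname{int}\beta(y)$ with $|\tilde\xi-\xi|\le t$. Then $\tilde u:=-\Delta\tilde y+\tilde\xi$ belongs to $L^2(\Omega)$ and has the state $\tilde y$. Its strongly active set contains $F$, and its critical set is contained in $F$ up to a polar set. By (5.2), it satisfies (5.1).

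As $t\to0$, we have $\Delta\tilde y\to\Delta y$ in $L^2(\Omega)$ and $\tilde y\to y$ uniformly. The functions $\tilde\xi$ are bounded independently of $t$ and $\varepsilon$. Since the graph is closed, they converge to $\xi$ a.e. outside $A_0\setminus F$. Thus $\limsup_{t\to0}\|\tilde u-u\|_{L^2}\le C\sqrt\varepsilon$, which proves density. The last assertion follows from Theorem 4.3. $\square$

## 6. OPTIMALITY CONDITIONS AND EXACTNESS OF REGULARIZATION

Write $\mathcal J_n(u):=J_n(S(u),u)$. Following [8], we call $\bar u\in U_{ad}$ a *local weak Pareto optimum* if no $u\in U_{ad}$ near $\bar u$ satisfies $\mathcal J_n(u)<\mathcal J_n(\bar u)$ for all $n$. If the $\mathcal J_n$ are directionally differentiable at $\bar u$, we call $\bar u$ *weakly Pareto stationary* if no $u\in U_{ad}$ satisfies $\mathcal J_n'(\bar u;u-\bar u)<0$ for all $n$. Replacing $S$ by $S_k$ defines the functions $\mathcal J_{n,k}$ and the problem (P$_k$).

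**Theorem 6.1** (Multiplier rule). *Let $\bar u\in U_{ad}$ have the state $\bar y$, and let $V$, $V_0$, and $a$ be associated with $\bar u$. Put $h_n:=\partial_yJ_n(\bar y,\bar u)$ and $q_n:=\partial_uJ_n(\bar y,\bar u)\in L^2(\Omega)$. Consider the following system for $(\bar\lambda,\bar p)\in\mathbb R^N\times V$:*

$$
\begin{gathered}
\bar\lambda_n\ge0,\qquad\sum_{n=1}^N\bar\lambda_n=1,\qquad a(\bar p,\bar p)\le\sum_{n=1}^N\bar\lambda_n\langle h_n,\bar p\rangle,\\
a(\bar p,v)=\sum_{n=1}^N\bar\lambda_n\langle h_n,v\rangle\quad\forall v\in V_0,\\
\Big(\bar p+\sum_{n=1}^N\bar\lambda_nq_n,\ u-\bar u\Big)_{L^2}\ge0\quad\forall u\in U_{ad}.
\end{gathered}\tag{6.1}
$$

- *i) If $\bar u$ is a local weak Pareto optimum of (P), then (6.1) has a solution.*
- *ii) The same holds if $\bar u$ is a strong $L^2$-accumulation point of a sequence of weakly Pareto stationary points $u_k$ of (P$_k$).*
- *iii) If $\bar u$ is regular, then (6.1) has a solution if and only if $\bar u$ is weakly Pareto stationary. In particular, every regular accumulation point in ii) is weakly Pareto stationary.*

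*Proof.* We first show that, in cases i) and ii), there are $u_k\in U_{ad}$ and $\varepsilon_k\ge0$ such that, along a subsequence, $u_k\to\bar u$, $\varepsilon_k\to0$, and

$$
\max_n\mathcal J_{n,k}'(u_k)(u-u_k)\ge-\varepsilon_k\|u-u_k\|_{L^2}\qquad\forall u\in U_{ad}. \tag{6.2}
$$

In case ii), this holds with $\varepsilon_k=0$.

In case i), $\bar u$ minimizes $\Phi:=\max_n(\mathcal J_n-\mathcal J_n(\bar u))$ on the intersection of $U_{ad}$ with a closed ball around $\bar u$. By Proposition 2.3 and the compactness of $L^2(\Omega)\hookrightarrow H^{-1}(\Omega)$, $S_k\to S$ uniformly on this ball. The $J_n$ are Lipschitz near $(\bar y,\bar u)$. If the ball is small enough, it follows that $\Phi_k:=\max_n(\mathcal J_{n,k}-\mathcal J_n(\bar u))$ converges to $\Phi$ uniformly on it. Ekeland's principle [12] now provides $\varepsilon_k\to0$ and $u_k\to\bar u$ such that $u_k$ minimizes $\Phi_k+\varepsilon_k\|\cdot-u_k\|_{L^2}$ on the intersection. For large $k$, $u_k$ lies in the interior of the ball, and directional differentiation gives (6.2).

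Pass to a subsequence along which $G_k(u_k)$ has a weak operator limit $G_*$. The gradient of $\mathcal J_{n,k}$ at $u_k$ is

$$
G_k(u_k)\,\partial_yJ_n(S_k(u_k),u_k)+\partial_uJ_n(S_k(u_k),u_k),
$$

and it converges to $G_*h_n+q_n$ in $L^2(\Omega)$. By (6.2), the convex set

$$
\Big\{\big((G_*h_n+q_n,u-\bar u)_{L^2}\big)_{n=1}^N\ \Big|\ u\in U_{ad}\Big\}
$$

does not meet $(-\infty,0)^N$. Separating these sets yields $\bar\lambda$ in the unit simplex such that the last line of (6.1) holds with $\bar p:=G_*\sum_n\bar\lambda_nh_n$. The remaining conditions follow from Theorem 4.2.

If $\bar u$ is regular, then $\mathcal J_n$ has the gradient $Gh_n+q_n$ at $\bar u$ by Theorem 4.3. The two conditions involving $a$ in (6.1) then reduce to $\bar p=G\sum_n\bar\lambda_nh_n$. The separation argument above shows that stationarity implies (6.1). Conversely, the last line of (6.1) excludes a common direction of strict descent. $\square$

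**Remark 6.2.** Theorem 6.1 needs neither a Tikhonov structure nor an ample set of controls. For instance, $U_{ad}$ may be finite-dimensional, may be given by pointwise bounds, or may consist of functions supported in a subdomain. In return, part iii) assumes regularity, and part ii) assumes strong convergence. In the special setting of [8], Theorem 5.3, neither is required.

## 7. SHARPNESS OF THE REGULARITY CONDITION

We call $\beta$ *polygonal* if $R$ is piecewise affine with finitely many pieces. This includes $\max(0,\cdot)$, the obstacle graphs, and $\partial|\cdot|$.

**Theorem 7.1** (Necessity of regularity). *Let $\beta$ be polygonal and let $u\in L^2(\Omega)$. If $\beta$ has a jump in $I$, assume in addition that $y=S(u)\in C^{1,1}_{loc}(\Omega)$. Then $S:L^2(\Omega)\to H_0^1(\Omega)$ is Gâteaux differentiable at $u$ with derivative $G$ if and only if $u$ is regular.*

*Proof.* Sufficiency follows from Theorem 4.3. For necessity, note that $G(L^2(\Omega))$ is dense in $V$, since its $a$-orthogonal complement is trivial. It therefore suffices to show $z:=Gh\in V_0$ for every $h\in L^2(\Omega)$.

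Let $(y_t,\xi_t)$ solve (2.1) with right-hand side $u+th$. By assumption, $z_t:=(y_t-y)/t\to z$ in $H_0^1(\Omega)$ as $t\to0$ from either side. Up to negligible sets, $Z_c$ and $Z_s$ lie in finitely many level sets $\{y=c\}$. There are three cases, and only the last two contribute to $Z_s$.

*Case 1: $c$ is a corner with finite slopes $m_-\ne m_+$.* Let $\chi\in C_c^\infty(\mathcal L)$ satisfy $\chi(c)=1$, and let $\varphi\in C_c^\infty(\Omega)$. We have

$$
(\xi_t+\xi_{-t}-2\xi)/t=\Delta(z_t-z_{-t})\to0\qquad\text{in }H^{-1}(\Omega).
$$

We test with $\varphi\,\chi(y)\chi(y_t)\chi(y_{-t})$, choosing the support of $\chi$ in a compact subinterval of $\mathcal L$ without other corners. These test functions are bounded in $H_0^1(\Omega)$, and the integrands are dominated by $C(|z_t|+|z_{-t}|)$. As $t\downarrow0$, we obtain $(m_+-m_-)\int_{\{y=c\}}|z|\varphi\,dx=0$. Hence $z=0$ a.e. in $\{y=c\}$.

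*Case 2: $c$ is an endpoint of the domain of $\beta$.* All states lie on one side of $c$. Thus $z_t$ and $z_{-t}$ have opposite signs q.e. in $\{y=c\}$, and $z=0$ q.e. in this set.

*Case 3: $\beta$ has a jump of height $\kappa>0$ at $c\in I$.* For $t,\varepsilon>0$, let

$$
D_t:=\{|y-c|\le\varepsilon t\}\cap\{\min(z_t,z_{-t})>\varepsilon\}.
$$

In $D_t$, we have $y_{-t}<c<y_t$ and $y_t-y_{-t}\ge2\varepsilon t$. By monotonicity and the state equation,

$$
2\kappa\varepsilon t\,|D_t|\le\int_\Omega(\xi_t-\xi_{-t})(y_t-y_{-t})\,dx\le Ct^2. \tag{7.1}
$$

Choose $t_k\downarrow0$ such that $\sum_k\|z_{\pm t_k}-z\|_{H_0^1}<\infty$, and put

$$
\zeta_j:=z-\sum_{k\ge j}\big(|z_{t_k}-z|+|z_{-t_k}-z|\big)\in H_0^1(\Omega).
$$

Then $\zeta_j\le\min(z_{t_k},z_{-t_k})$ for $k\ge j$, and $\zeta_j\uparrow z$ q.e.

Fix $\varepsilon>0$, $j,l\in\mathbb N$, and a compact set $K\subset\Omega$. Let $E$ be the set of points $x\in K\cap Z\cap\{y=c\}$ such that $\{\zeta_j>\varepsilon\}$ fills at least half of $B_r(x)$ for all $r\le1/l$. Since $y\in C^{1,1}_{loc}(\Omega)$, there is $M>0$ with $|y-c|\le Mr^2$ in these balls for small $r$. Set $r_k:=(\varepsilon t_k/M)^{1/2}$. For large $k$, the set $D_{t_k}$ then fills at least half of every ball $B_{r_k}(x)$ with $x\in E$.

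By (7.1), a maximal disjoint family of such balls has at most $Cr_k^{2-d}$ members. The doubled balls cover $E$. Hence $\mathcal H^{d-2}(E)<\infty$ if $d\ge2$, and $E=\emptyset$ if $d=1$. In both cases, $E$ is polar.

Quasi-every point is a Lebesgue point of all $\zeta_j$. Countably many sets of the type $E$ therefore cover $Z\cap\{y=c\}\cap\{z>0\}$ up to a polar set. Replacing $h$ by $-h$, we conclude that $z=0$ q.e. in $Z\cap\{y=c\}$.

The three cases show that $z\in V_0$. $\square$

For general graphs, a critical set of measure zero but positive capacity can destroy even directional differentiability.

**Example 7.2** (Failure of directional differentiability). Let $\Omega:=(-1,1)$, $t_1:=1/2$, and $t_{k+1}:=t_k^9$. Choose a continuous, bounded, nondecreasing $\beta$ with

$$
\beta=0\ \text{ in }(-\infty,1],\qquad\beta=t_k\ \text{ in }[1+t_k^8,\,1+t_k].
$$

The control $u=2$ has the state $y=1-x^2$, whose only critical point is the origin. For $t>0$, put $y_t:=S(2+t)$ and $z_t:=(y_t-y)/t$. The functions $z_t$ are bounded in $H_0^1(\Omega)$ and hence equicontinuous.

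By the maximum principle, $y_t\le y+t/2$. For $t=t_k$, this gives $\|\beta(y_t)\|_{L^1}\le2t^{3/2}$. Hence $z_{t_k}\to(1-x^2)/2$ in $H_0^1(\Omega)$.

Suppose that also $z_t(0)\to1/2$ along $t=t_k^4$. For large $k$ and $x^2\le t/8$, we then have $z_t\ge1/4$ and $y_t\ge1+t^2$. Thus $\beta(y_t)\ge t^{1/4}$ there, and

$$
\int_\Omega\beta(y_t)(y_t-y)\,dx\ge c\,t^{7/4}
$$

with some $c>0$. But the state equation bounds this integral by $Ct^2$, a contradiction. So $S'(2;1)$ does not exist.

In contrast, consider the same $\beta$ on the unit ball in dimension $d\ge2$. The control $u=2d$ has the state $1-|x|^2$, whose critical set is now polar. By Theorem 4.3, $S$ is strictly differentiable at this control.
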